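# Convex Coradiant Sets with a Smooth Concave Cogauge

Claude

*Autonomous unpublished manuscript*

Zaffaroni characterized the closed convex coradiant sets that have a continuous superlinear cogauge. We determine when the cogauge can be taken smooth away from the origin. In an arbitrary normed space we characterize, in primal and in dual terms, the sets with a uniformly smooth cogauge. In $\mathbb R^n$ we give a necessary and sufficient condition for every class $C^k$. For $k=2$ it consists of boundary regularity of the Minkowski cogauge together with an asymptotic midpoint inequality, which an algebraic example shows cannot be omitted. For $3\le k<\infty$ the midpoint inequality is replaced by a dual condition on sums of such inequalities. In $\mathbb R^n$, if one cogauge of class $C^k$ exists, then such cogauges are dense among the continuous ones.

*Keywords:* Coradiant sets, cogauge, reverse polar, uniform smoothness, convex extension

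*2020 Mathematics Subject Classification:* 52A07, 52A41, 46B20, 26B25

## 1. Introduction

A nonempty convex subset $C$ of a normed space $X$ is called *shady* if it is coradiant, that is, if $0\notin C$ and $tC\subseteq C$ for all $t\ge1$. A closed shady set is the unit superlevel set of its concave gauge, studied by Barbara and Crouzeix [6], and of its Minkowski cogauge $\nu_C$, studied by Rubinov [14]. The first function is not finite and the second is not concave.

Zaffaroni [18, Theorem 3.6] proved that $C=[F\ge1]$ for some continuous superlinear $F$ exactly when the origin is interior to the outer kernel of $C$. An equivalent condition is that the reverse polar of $C$ be the shadow of a bounded set. He also found the greatest such $F$. The parallel question of the least gauge of a convex radiant set was settled in [7, 19].

These results give continuity and no more. For convex neighbourhoods of the origin little remains to be asked, since the Minkowski gauge of a bounded one is as smooth as its boundary. A shady set, in contrast, prescribes $F$ only on the cone $K=\operatorname{cl}\operatorname{cone}C$, and smoothness and concavity must both be carried across the boundary of $K$. Our purpose is to extend Zaffaroni's characterization from continuity to differentiability of any order, keeping conditions that are both necessary and sufficient.

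The closest earlier work concerns smooth extension of convex functions.

- First order theorems are due to Azagra and Mudarra [3, 5] and to Azagra, Le Gruyer and Mudarra [2]. Superreflexivity already plays a role in [2, 5], and sharp Lipschitz constants are obtained in [8].
- For higher order, the results of Ghomi [10] and Yan [17] require a positive definite Hessian on the boundary.
- Azagra and Mudarra [4] solved the $C^\infty$ problem on compact convex sets by a pointwise condition on the Hessian. For finite order their theorem, applied to a base of $K\subseteq\mathbb R^n$, loses $n$ derivatives, or one derivative if the base is an ovaloid. It therefore does not characterize any class $C^k$ with $2\le k<\infty$.

Section 2 collects the facts we need about continuous cogauges. Section 3 characterizes the sets with a uniformly smooth cogauge in any normed space. Section 4 treats all finite orders $k\ge2$ in $\mathbb R^n$, with no loss of derivatives and no curvature assumption. The main step there is to show that the problem can be solved separately at each distance from $K$. Section 5 turns the criterion into an explicit test for $k=2$, for $k=\infty$ (where we rely on [4]), and for all $k$ when the base of $K$ is positively curved. Our results of order $k\ge 2$ are confined to finite dimension.

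Throughout, $X$ is a real normed space with dual $X'$ and unit sphere $S$, and $B(x,\delta)$ is a closed ball. We write $\operatorname{cone}A=\{ta:t>0,\ a\in A\}$ and $\operatorname{shw}A=\{ta:t\ge1,\ a\in A\}$. For $D\subseteq X'$ we put $i_D(x)=\inf_{\ell\in D}\ell(x)$. If $F$ is continuous and superlinear, then $\partial F=\{\ell\in X':\ell\ge F\}$ and $\partial F(x)=\{\ell\in\partial F:\ell(x)=F(x)\}$. These sets are nonempty and bounded.

## 2. Preliminaries on cogauges and unitary supports

In the sequel $C$ is a closed shady set and $K=\operatorname{cl}\operatorname{cone}C$. We write
$$\nu(x)=\nu_C(x)=\sup\{t>0:x\in tC\},\qquad \sup\emptyset=0.$$
The *reverse polar*, the set of *unitary supports* and the *outer kernel* of $C$ are, respectively,
$$C^\oplus=\{\ell\in X':\ell\ge1\text{ on }C\},$$
$$\Lambda=\{\ell\in C^\oplus:\ell(c)=1\text{ for some }c\in C\},$$
$$\operatorname{oker}C=\{z\in X:z+t(c-z)\in C\text{ for all }c\in C,\ t\ge1\}.$$
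The set $C^\oplus$ is *reducible* if it is the shadow of a bounded subset. From now on the word *cogauge*, used alone, means a continuous superlinear $F:X\to\mathbb R$ with $C=[F\ge1]$.

**Theorem 2.1** ([18, Theorems 3.6, 4.5, 4.6]). *The following are equivalent: $C$ has a cogauge; $0\in\operatorname{int}\operatorname{oker}C$; $C^\oplus$ is reducible. In this case $\gamma_C=i_\Lambda$ is the greatest cogauge of $C$.*

Such sets are called *strongly shady*.

**Proposition 2.2.** *Let $F$ be a cogauge of $C$.*

(a) *We have $\operatorname{int}K=\operatorname{cone}C=[F>0]$ and $K=[F\ge0]$, and $F=\nu$ on $K$.*

(b) *Every continuous superlinear function equal to $\nu$ on $K$ is a cogauge of $C$.*

(c) *$\Lambda=\bigcup_{x\in\operatorname{int}K}\partial F(x)$.*

(d) *If $D$ is bounded and $\Lambda\subseteq D\subseteq C^\oplus$, then $i_D$ is a cogauge of $C$.*

**Proof.** (a) By homogeneity, $\operatorname{cone}C=[F>0]$ and $F=\nu$ on this set. It is nonempty, open and convex, and by concavity its closure is $[F\ge0]$. Both $F$ and $\nu$ vanish on its boundary.

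(b) Such a function is positive on $\operatorname{int}K$ and zero on $\operatorname{bd}K$. By concavity it is negative outside $K$.

(c) If $\ell\in\partial F(x)$ and $F(x)>0$, then $\ell\in C^\oplus$ and $\ell(x/F(x))=1$. Conversely, let $\ell\in C^\oplus$ and $\ell(c)=1$ with $c\in C$. The convex function $\ell-F$ is nonnegative on $\operatorname{int}K$ and vanishes at $c\in\operatorname{int}K$. Hence it is nonnegative everywhere, and $\ell\in\partial F(c)$.

(d) On $\operatorname{int}K$ we have $i_D\ge\nu$ because $D\subseteq C^\oplus$, and $i_D\le\nu$ by (c). Continuity and (b) finish the proof. □

For $x\in\operatorname{int}K$ the set $\partial F(x)$ does not depend on $F$, and we denote it by $\partial\nu(x)$. A closed shady halfspace has a linear cogauge, so we exclude halfspaces from our statements.

## 3. Uniformly smooth superlinear cogauges

**Definition 3.1.** A positively homogeneous function $g$ is *uniformly smooth* on an open cone $U\subseteq X\setminus\{0\}$ if it is Fréchet differentiable on $U$ and $g'$ is uniformly continuous on $U\cap S$. When $U$ is not mentioned, it is $X\setminus\{0\}$.

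Since $g'$ is constant along rays, it then has a nondecreasing modulus of continuity $\omega$ on $\{x\in U:\|x\|\ge1/2\}$. For segments $[x,x+h]$ in that set,
$$|g(x+h)-g(x)-g'(x)h|\le\|h\|\,\omega(\|h\|).\tag{1}$$
For norms, Definition 3.1 gives the usual notion. By Šmulian's theorem, a norm is uniformly smooth if and only if its dual norm is uniformly convex (see [9]).

**Theorem 3.2.** *Let $C\subseteq X$ be closed, shady and not a halfspace. The following are equivalent:*

(a) *$C$ has a uniformly smooth cogauge;*

(b) *$X$ has an equivalent uniformly smooth norm, $0\in\operatorname{int}\operatorname{oker}C$, and $\nu$ is uniformly smooth on $\operatorname{int}K$;*

(c) *$X$ has an equivalent uniformly smooth norm, $C^\oplus$ is reducible, and for every $\varepsilon>0$ there is $\delta>0$ such that*
$$\ell_1,\ell_2\in\Lambda,\quad\|\ell_1-\ell_2\|\ge\varepsilon\quad\Longrightarrow\quad B\big(\tfrac12(\ell_1+\ell_2),\delta\big)\subseteq C^\oplus.\tag{2}$$

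*If these conditions hold and the given norm is uniformly smooth, the cogauge in (a) can be chosen with the least Lipschitz constant among all cogauges of $C$.*

**Proof.** (a) ⇒ (b). Let $F$ be a uniformly smooth cogauge. By Section 2, only the norm remains to be found. The function $N(x)=-F(x)-F(-x)$ is a continuous, uniformly smooth seminorm; let $\omega$ be its modulus. Since $F$ is not linear, $N(x)>0$ for some $x\in S$. For $u\in S$ and $0<t\le1/2$, (1) gives
$$2tN(x)\le N(u+tx)+N(u-tx)\le2N(u)+2t\omega(t).$$
Choosing $t$ with $\omega(t)<N(x)$, we get $\inf_SN>0$. So $N$ is an equivalent norm.

(b) ⇒ (c). Reducibility follows from Theorem 2.1. Let $\omega$ be the modulus of $\nu'$, and fix $e$ with $B(e,1)\subseteq\operatorname{int}K$; then $\|e\|>1$.

Take $\lambda\in\Lambda$ and $u\in S\cap\operatorname{int}K$. By Proposition 2.2, $\lambda=\nu'(v)$ for some $v\in S\cap\operatorname{int}K$. The function $g=\lambda-\nu$ is nonnegative and sublinear on $K$, with $g(v)=0$ and $g'(v)=0$. For $0<t\le1/4$ and $0<\tau\le t/(2\|e\|)$, put $z=u+tv+\tau e$. Then
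$$g(z)\le g(u)+t\,g(v+\tau e/t)\le g(u)+\tau\|e\|\,\omega(\tau\|e\|/t).$$
The ball $B(z,\tau)$ lies in $\operatorname{int}K$, and its points have norm at least $1/2$. Since $g\ge0$ there, (1) yields $\|g'(z)\|\le g(z)/\tau+\omega(\tau)$. As $\|z-u\|\le2t$, we obtain
$$\|\lambda-\nu'(u)\|\le\omega(2t)+\|e\|\,\omega(\tau\|e\|/t)+\omega(\tau)+\frac{\lambda(u)-\nu(u)}\tau.$$

Given $\varepsilon>0$, choose $t$ and then $\tau$ so that the first three terms add up to at most $\varepsilon/4$. This choice does not depend on $u$ or $\lambda$. If $\ell_1,\ell_2\in\Lambda$ and $\|\ell_1-\ell_2\|\ge\varepsilon$, one of them is at distance at least $\varepsilon/2$ from $\nu'(u)$. Consequently
$$\tfrac12(\ell_1+\ell_2)(u)\ge\nu(u)+\tau\varepsilon/8\qquad\text{for all }u\in S\cap\operatorname{int}K.$$
Every functional within $\delta=\tau\varepsilon/8$ of the midpoint thus majorizes $\nu$ on $\operatorname{int}K$, and so belongs to $C^\oplus$.

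(c) ⇒ (a). Both conditions are invariant under renorming, so we may assume that the dual norm is uniformly convex. By Section 2, $M=\sup_{\ell\in\Lambda}\|\ell\|$ is finite and positive. Put
$$P=\{(u,\lambda):u\in S\cap\operatorname{int}K,\ \lambda\in\partial\nu(u)\}.$$
If $(u,\lambda)\in P$, $\ell\in\Lambda$ and $\|\ell-\lambda\|\ge\varepsilon$, then (2) gives $\frac12(\ell+\lambda)(u)-\delta\ge\nu(u)=\lambda(u)$, that is, $(\ell-\lambda)(u)\ge2\delta$. Hence the nondecreasing function
$$\beta(t)=\min\Big\{1,\ \inf\{(\ell-\lambda)(u):(u,\lambda)\in P,\ \ell\in\Lambda,\ \|\ell-\lambda\|\ge t\}\Big\}$$
is positive for $t>0$. The function
$$\psi(t)=(2M)^{-2}\int_0^t(t-s)\beta(s)\,ds$$
is strictly convex, strictly increasing and Lipschitz on bounded intervals, and $\psi\le\beta$ on $[0,2M]$. Define
$$D=\{\ell\in B(0,M):\psi(\|\ell-\lambda\|)\le(\ell-\lambda)(u)\ \text{ for all }(u,\lambda)\in P\}.$$
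This is a dual counterpart of the envelope constructions in [2, 5]. The set $D$ is convex and weak\* compact, and $\Lambda\subseteq D\subseteq C^\oplus$. Thus $F=i_D$ is a cogauge of $C$, with $\partial F=D$.

We claim that for each $\varepsilon>0$ there is $\eta>0$ such that
$$\psi\big(\|\tfrac12(p+q)\|\big)\le\tfrac12\psi(\|p\|)+\tfrac12\psi(\|q\|)-\eta\tag{3}$$
whenever $p,q\in B(0,2M)$ and $\|p-q\|\ge\varepsilon$. Otherwise there are such pairs $p_i,q_i$ with $\|p_i\|\to r_1$, $\|q_i\|\to r_2$ and $\|\frac12(p_i+q_i)\|\to r$, where $r\le\frac12(r_1+r_2)$ and $\psi(r)\ge\frac12(\psi(r_1)+\psi(r_2))$. This forces $r=r_1=r_2$. Uniform convexity then gives $\|p_i-q_i\|\to0$, a contradiction.

Now let $\ell_1,\ell_2\in D$ with $\|\ell_1-\ell_2\|\ge\varepsilon$. By (3), their midpoint satisfies all the constraints indexed by $P$ with slack $\eta$. Its norm is at most $M-\eta'$, for some $\eta'=\eta'(\varepsilon)>0$. The constraints have a common Lipschitz constant on $B(0,M)$. Hence $D$ contains a ball of some radius $\delta'=\delta'(\varepsilon)>0$ about the midpoint.

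If in addition $\ell_i\in\partial F(u_i)$ with $u_i\in S$, it follows that $(\ell_2-\ell_1)(u_1)\ge2\delta'$ and $(\ell_1-\ell_2)(u_2)\ge2\delta'$. Adding these gives $2M\|u_1-u_2\|\ge4\delta'$. So $u\mapsto\partial F(u)$ is single valued and uniformly continuous on $S$, and $F$ is uniformly smooth.

Finally, $F$ is $M$-Lipschitz for the norm in use. No cogauge $G$ has a smaller constant, because $\Lambda\subseteq\partial G$. □

**Corollary 3.3.** *A closed shady set $C\subseteq\mathbb R^n$, not a halfspace, has a cogauge of class $C^1$ on $\mathbb R^n\setminus\{0\}$ if and only if it is strongly shady, $\nu$ is differentiable on $\operatorname{int}K$, and $\nu'$ extends continuously to $K\setminus\{0\}$. In this case $K$ contains no line.*

**Proof.** The equivalence follows from Theorem 3.2 and the compactness of $S$. If $\pm x\in K$, the norm $N$ constructed above satisfies $N(x)\le0$, so $x=0$. □

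## 4. Superlinear cogauges of higher order

From now on $X=\mathbb R^n$ is Euclidean and $n\ge2$. A *$C^k$ cogauge* is a cogauge of class $C^k$ on $\mathbb R^n\setminus\{0\}$.

When $K$ contains no line, fix any linear functional $a$ that is positive on $K\setminus\{0\}$, and put
$$H=[a=1],\qquad\Omega=K\cap H,\qquad d=\operatorname{dist}(\cdot,\Omega),\qquad\Omega_s=\{x\in H:d(x)\le s\}.$$
Interiors, boundaries, derivatives and convolutions on $H$ are taken relative to $H\cong\mathbb R^{n-1}$. If $C$ is strongly shady, then $\Omega$ is a compact convex body, and $-\nu$ is convex on $\Omega$, negative inside and zero on the boundary.

**Definition 4.1.** Let $2\le k\le\infty$. The set $C$ is *regular of order $k$* if it is strongly shady, $K$ contains no line, and some $w\in C^k(H)$ equals $-\nu$ on $\Omega$.

No convexity is required of $w$ outside $\Omega$. By Whitney's theorem [16], such a $w$ exists exactly when $\nu$ is $C^k$ on $\operatorname{int}\Omega$ and its derivatives up to order $k$ extend continuously to $\Omega$. By Corollary 3.3, a set with a $C^k$ cogauge is either a halfspace or regular of order $k$.

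To measure the failure of convexity of $w$, put
$$J_{x,y}(g)=2g\big(\tfrac12(x+y)\big)-g(x)-g(y),\qquad m(s)=\max_{x,y\in\Omega_s}J_{x,y}(w).$$
Let $\mathcal J_s$ be the set of finite nonnegative combinations of the functionals $J_{x,y}$ with $x,y\in\Omega_s$. For finite $k$ define
$$\mathcal G_{k,s}=\{g\in C^k(H):\|D^ig\|\le s^{k-i}\text{ on }\Omega_s\text{ for }0\le i\le k\},\qquad|J|_{k,s}=\sup_{g\in\mathcal G_{k,s}}J(g),$$
$$\Delta_k(s)=\inf\{\varepsilon\ge0:J(w)\le\varepsilon|J|_{k,s}\text{ for all }J\in\mathcal J_s\}.$$
This number is finite, since a positive multiple of $w$ belongs to $\mathcal G_{k,s}$.

**Remark 4.2.** Two choices of $w$ have the same derivatives up to order $k$ on $\Omega$. By Taylor's formula their difference lies in $\varepsilon(s)\mathcal G_{k,s}$, where $\varepsilon(s)\to0$ as $s\to0$. Changing $w$ therefore changes $\Delta_k(s)$ by $o(1)$ and $m(s)$ by $o(s^k)$. So the conditions below do not depend on the extension chosen.

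**Theorem 4.3.** *Let $C\subseteq\mathbb R^n$ be closed, shady and not a halfspace, and let $2\le k<\infty$. The following are equivalent:*

(a) *$C$ has a $C^k$ cogauge;*

(b) *$C$ is regular of order $k$ and $\Delta_k(s)\to0$ as $s\to0$;*

(c) *$C$ is strongly shady, and every cogauge of $C$ is the uniform limit on the unit ball of $C^k$ cogauges of $C$.*

*In this case $\gamma_C$ is the pointwise supremum of the $C^k$ cogauges.*

The proof needs two lemmas. Both use the regularized maximum, a standard device employed for convex approximation in [1]. Fix a convex even $\theta\in C^\infty(\mathbb R)$ with $\theta(t)=|t|$ for $|t|\ge1$, and put
$$M_\tau(p,q)=\frac{p+q}2+\frac\tau2\,\theta\Big(\frac{p-q}\tau\Big),\qquad\tau>0.$$
This function is smooth, convex and nondecreasing in each variable. It lies between $\max(p,q)$ and $\max(p,q)+\tau/2$, and it equals $\max(p,q)$ when $|p-q|\ge\tau$. We also fix a smooth even probability density $\rho$ supported in the unit ball of $\mathbb R^{n-1}$, and write $\rho_r=r^{1-n}\rho(\cdot/r)$.

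The first lemma joins convex approximations that are given independently at each distance from $\Omega$. Put
$$s_j=4^{-j},\qquad A_j=\{x\in H:s_j/4<d(x)<9s_j\}.$$

**Lemma 4.4.** *Let $C$ be regular of order $k$, with $2\le k<\infty$. Suppose that for all large $j$ there is $u_j\in C^k(A_j)$ such that, on $A_j$,*
$$D^2u_j\ge0,\qquad\|D^i(u_j-w)\|\le\eta_js_j^{k-i}\quad(0\le i\le k),\tag{4}$$
*where $\eta_j\to0$. Then $w|_\Omega$ has a convex $C^k$ extension to an open convex neighbourhood of $\Omega$ in $H$.*

**Proof.** Enlarging the $\eta_j$, we may assume that they are positive and nonincreasing. Put $\tau_j=\eta_js_j^k$ and $\alpha_j=\tau_j/s_j$. Since $k\ge2$, we have $\alpha_{j+1}\le\alpha_j/4$. The letter $c$ will denote constants independent of $j$.

The function $d$ is convex and $1$-Lipschitz. Hence $d_j=d*\rho_{s_j/16}$ is smooth and convex, with $|d_j-d|\le s_j/16$ and $\|D^id_j\|\le cs_j^{1-i}$ for $1\le i\le k$. On $A_j$ define
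$$v_j=u_j+16\alpha_j(d_j-s_j).$$
Then $D^2v_j\ge0$ and
$$|v_j-w-16\alpha_j(d-s_j)|\le2\tau_j.$$
The shell $Z_j=[s_j/2\le d\le2s_j]$ lies in $A_j\cap A_{j+1}$. On its outer and inner boundaries the last estimate gives
$$v_j-v_{j+1}\ge16\tau_j-7\tau_j-4\tau_j=5\tau_j\qquad\text{where }d=2s_j,$$
$$v_j-v_{j+1}\le-8\tau_j+4\tau_j=-4\tau_j\qquad\text{where }d=s_j/2.$$

Fix a large $j_0$. Define $V=w$ on $\Omega$, and $V=M_{\tau_j}(v_j,v_{j+1})$ on $Z_j$ for $j\ge j_0$. Near the common boundary of $Z_j$ and $Z_{j+1}$, both formulas give $v_{j+1}$. So $V$ is $C^k$ on $[0<d<2s_{j_0}]$, and $D^2V\ge0$ there.

On $Z_j$ we have
$$V-w=\tau_j\,M_1\Big(\frac{v_j-w}{\tau_j},\frac{v_{j+1}-w}{\tau_j}\Big).$$
For $0\le i\le k$, the derivatives of order $i$ of both arguments are bounded on $Z_j$ by $cs_j^{-i}$. The chain rule yields $\|D^i(V-w)\|\le c\eta_js_j^{k-i}$. Thus $D^i(V-w)=o(d^{k-i})$ as $d\to0^+$.

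For $i<k$, the map $D^i(V-w)$, extended by zero to $\Omega$, is therefore differentiable with derivative zero at each point of $\Omega$. For $i=k$ this extension is continuous. By induction, $V$ is $C^k$ on the convex set $[d<2s_{j_0}]$. Its Hessian is positive semidefinite on $\operatorname{int}\Omega$ and outside $\Omega$, and hence everywhere by continuity. □

The second lemma passes from a neighbourhood of $\Omega$ to the whole space.

**Lemma 4.5.** *Let $C$ be strongly shady, let $K$ contain no line, and let $1\le k\le\infty$. Suppose that $-\nu|_\Omega$ has a convex $C^k$ extension $V$ to an open convex neighbourhood of $\Omega$ in $H$. Then every cogauge $G$ of $C$ is the uniform limit on the unit ball of $C^k$ cogauges of $C$.*

**Proof.** Put $p_0=-G$ and $p_0^+=\max(p_0,0)$, and fix $b_0\in\operatorname{int}\Omega$. Convexity along the rays from $b_0$ gives $p_0^+\ge\kappa d$ on $H$, where $\kappa=|p_0(b_0)|/\operatorname{diam}\Omega$.

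The tangent plane of $V$ at $b$ minorizes $p_0$ on $H$ when $b\in\operatorname{int}\Omega$, and by continuity when $b\in\Omega$. Taking for $b$ the nearest point of $\Omega$, we obtain $V\le p_0+o(d)$.

Given $\varepsilon>0$, choose $r\in(0,1]$ such that $\Omega_r$ lies in the domain of $V$ and $V\le p_0+\varepsilon\kappa d/2$ on $\Omega_r$. Put $\delta=\varepsilon\kappa r/10$ and
$$q_0=p_0+\varepsilon p_0^+-2\delta a.$$
This function is sublinear. Every finite sublinear function on $\mathbb R^n$ is a uniform limit on $S$ of sublinear functions that are $C^\infty$ off the origin [15, Section 3.4]. Choose such a function $q$ with $|q-q_0|\le\varepsilon$ on $S$ and $|q-q_0|\le\delta/2$ on $\Omega_r$. Then
$$V-q\ge\tfrac32\delta\ \text{ on }\Omega,\qquad q-V\ge\tfrac12\varepsilon\kappa d-\tfrac52\delta\ \text{ on }\Omega_r.\tag{5}$$
In particular $q-V\ge\frac52\delta$ where $d=r$.

On $\operatorname{cone}\Omega_r$ let $p$ be the positively homogeneous extension of the convex function $M_\delta(V,q)$, and elsewhere let $p=q$. The two formulas agree near the nonzero boundary points of this cone. Hence $p$ is $C^k$ and locally convex off the origin. It is therefore convex on segments that avoid the origin, and by continuity on all segments.

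By (5), $p=-\nu$ on $K$, so $-p$ is a cogauge by Proposition 2.2(b). Also by (5), $0\le p-q\le3\delta|a|$. Thus
$$|p-p_0|\le\varepsilon|p_0|+\varepsilon\|\cdot\|+5\delta|a|,$$
and the right side tends to zero with $\varepsilon$, uniformly on the unit ball. □

**Proof of Theorem 4.3.** (a) ⇒ (b). If $F$ is a $C^k$ cogauge, then $C$ is regular of order $k$. By Remark 4.2 we may take $w=-F|_H$, and for this convex function $\Delta_k=0$.

(b) ⇒ (c). Fix $j$, and put $s=10s_j$ and $\varepsilon_j=\Delta_k(s)+s_j$. Let $\Gamma$ be the closure, in the uniform norm on $\Omega_s$, of the restrictions of the functions in $\varepsilon_j\mathcal G_{k,s}$. This set is convex, and it is compact by the Arzelà–Ascoli theorem.

We claim that $w-g$ is convex on $\Omega_s$ for some $g\in\Gamma$. Suppose not. Since continuous midpoint convex functions are convex, the closed sets
$$\{g\in\Gamma:J_{x,y}(w-g)\le0\},\qquad x,y\in\Omega_s,$$
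have empty intersection. By compactness so do finitely many of them, say those given by $J_1,\dots,J_N$. The compact convex set $\{(J_i(w-g))_{i\le N}:g\in\Gamma\}$ then misses the nonpositive orthant of $\mathbb R^N$. Strict separation provides a nonnegative combination $J$ of the $J_i$ with $\min_{g\in\Gamma}J(w-g)>0$. This says that $J(w)>\varepsilon_j|J|_{k,s}$, contrary to $\varepsilon_j>\Delta_k(s)$.

Take $g$ as in the claim, and put $u_j=(w-g)*\rho_r$ with $0<r<s_j$. This function is smooth and convex on $[d<9s_j]$, and there
$$u_j-w=(w*\rho_r-w)-g*\rho_r.$$
Uniform convergence of functions implies convergence of all derivatives of their convolutions with $\rho_r$. Hence $\|D^i(g*\rho_r)\|\le\varepsilon_js^{k-i}$ for $0\le i\le k$. For small $r$ the term $w*\rho_r-w$ obeys the same bounds, because $w\in C^k(H)$. So (4) holds with $\eta_j=2\cdot10^k\varepsilon_j\to0$, and Lemmas 4.4 and 4.5 give (c).

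The implication (c) ⇒ (a) and the last assertion follow from Theorem 2.1. □

## 5. The midpoint test and other explicit criteria

For $k=2$, neither sums of midpoint inequalities nor the quantities $|J|_{k,s}$ are needed.

**Theorem 5.1.** *A closed shady set $C\subseteq\mathbb R^n$, not a halfspace, has a $C^2$ cogauge if and only if it is regular of order $2$ and*
$$m(s)=\max_{x,y\in\Omega_s}\Big(2w\big(\tfrac12(x+y)\big)-w(x)-w(y)\Big)=o(s^2)\qquad\text{as }s\to0.\tag{6}$$

**Proof.** Necessity follows from Remark 4.2, by comparing $w$ with the convex function $-F|_H$.

For sufficiency, we first approximate $w$ on $\Omega_s$ by a convex function, following the stability arguments of [11, 12]. Given $x,y\in\Omega_s$, let
$$\phi(t)=w((1-t)x+ty)-(1-t)w(x)-tw(y)$$
attain its maximum over $[0,1]$ at $t_0$. By symmetry we may assume $t_0\le1/2$. Then
$$2\phi(t_0)\le\phi(0)+\phi(2t_0)+m(s)\le\phi(t_0)+m(s),$$
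so $\phi\le m(s)$. By induction, Jensen's inequality for $n$ points of $\Omega_s$ holds with error at most $(n-1)m(s)$. As $\dim H=n-1$, combinations of $n$ points suffice to compute the convex envelope $v$ of $w|_{\Omega_s}$ [13, Corollary 17.1.5]. Therefore
$$0\le w-v\le(n-1)m(s)\qquad\text{on }\Omega_s.$$

Apply this with $s=10s_j$. By (6), for large $j$ there are numbers $\sigma_j\in(0,1)$ with $\sigma_j\to0$ and $m(10s_j)\le\sigma_j^3s_j^2$. Put $r=\sigma_js_j$ and $u_j=v*\rho_r$. This function is smooth and convex on $[d<9s_j]$, and there
$$u_j-w=(v-w)*\rho_r+(w*\rho_r-w).$$
For $i=0,1,2$, the derivative of order $i$ of the first term is bounded by
$$c\,m(10s_j)\,r^{-i}\le c\,\sigma_j^{3-i}s_j^{2-i}.$$
The second term is $O(r^2)$, because $\rho$ is even. Its gradient is $O(r)$, and its Hessian tends to zero by the uniform continuity of $D^2w$ on compact sets. Hence (4) holds with $k=2$ and some $\eta_j\to0$. Lemmas 4.4 and 4.5 complete the proof. □

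Corollary 3.3 says that, at first order, smoothness of $\nu$ up to the boundary is enough. At second order this is false, even for polynomial $w$.

**Example 5.2.** Let
$$C=\{(x,y,z)\in\mathbb R^3:z>0,\ yz^3-(yz+x^2)^2\ge z^3\}.$$
On $H=[z=1]$ put $w(x,y)=(y+x^2)^2-y$ and $\Omega=[w\le0]$. The set $\Omega$ lies in $[-1,1]\times[0,1]$, and $w$ is convex on $[y\ge0]$. So $\Omega$ is a convex body, and $w$ is negative inside it and zero on its boundary.

Extend the tangent planes of $-w$ at the points of $\Omega$ to linear functionals on $\mathbb R^3$, and take their infimum $F$. This function is continuous and superlinear. It equals $y-(yz+x^2)^2/z^3$ on $\operatorname{cone}\Omega$, and by concavity it is negative outside the closure of that cone. Hence $C=[F\ge1]$, and $C$ is regular of order $\infty$. By Corollary 3.3 it has a $C^1$ cogauge.

For $0<s\le1/4$ the points $(\pm\sqrt s,s)$ belong to $\Omega$, so $(\pm\sqrt s,-s)\in\Omega_{2s}$. Therefore
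$$m(2s)\ge2w(0,-s)-w(\sqrt s,-s)-w(-\sqrt s,-s)=2s^2,$$
and $C$ has no $C^2$ cogauge.

To compare our conditions with those of [4], put
$$\chi(s)=\max\{-D^2w(x)(\xi,\xi):x\in\Omega_s,\ \|\xi\|\le1\}.$$
By Taylor's formula, condition $(CW^k)$ of [4] amounts to $\chi(s)=o(s^{k-2})$. For $k=2$ it holds for every regular set, so it does not detect the obstruction in Example 5.2. For infinite order, [4, Theorem 1.3] states that if $w\in C^\infty(H)$ satisfies $(CW^k)$ for every $k\ge2$, then $w|_\Omega$ has a convex $C^\infty$ extension to $H$. This yields a midpoint test of infinite order.

**Corollary 5.3.** *A closed shady set $C\subseteq\mathbb R^n$, not a halfspace, has a $C^\infty$ cogauge if and only if it is regular of order $\infty$ and $m(s)=O(s^N)$ as $s\to0$ for every $N$. In this case the $C^\infty$ cogauges are dense among all cogauges, uniformly on the unit ball.*

**Proof.** Necessity follows from Remark 4.2, applied at every finite order. Conversely, Taylor's formula for $J_{x-h\xi,\,x+h\xi}(w)$ gives
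$$\chi(s)\le m(2s)/h^2+ch\qquad(0<h\le s\le1).$$
Taking $h=s^N$, we get $\chi(s)=O(s^N)$ for every $N$. Now apply the theorem just quoted and Lemma 4.5. □

Finally, Lemma 4.4 makes the pointwise condition exact when the base is positively curved, as it is for the Lorentz cone. Let $C$ be regular of order $k$ and let $b_0\in\operatorname{int}\Omega$. For $b\in\operatorname{bd}\Omega$, convexity gives $Dw(b)(b-b_0)\ge-w(b_0)>0$. So $\operatorname{bd}\Omega$ is a $C^k$ hypersurface with local defining function $w$. It is *positively curved* if $D^2w(b)$ is positive definite on $\ker Dw(b)$ for each $b\in\operatorname{bd}\Omega$.

**Corollary 5.4.** *Let $C\subseteq\mathbb R^n$ be regular of order $k$, with $2\le k<\infty$, and let $\operatorname{bd}\Omega$ be positively curved. Then $C$ has a $C^k$ cogauge if and only if $\chi(s)=o(s^{k-2})$.*

**Proof.** If $F$ is a $C^k$ cogauge, then $D^2(w+F|_H)=o(d^{k-2})$ by Taylor's formula. This proves necessity.

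Conversely, by compactness there is $\kappa>0$ such that $D^2w(x)(\xi,\xi)\ge0$ whenever $x$ is close enough to $\operatorname{bd}\Omega$, $\|\xi\|=1$ and $|Dw(x)\xi|\le\kappa$. Put $\lambda_j=\chi(9s_j)/\kappa^2$ and $u_j=w+\lambda_jw^2$. For unit vectors $\xi$,
$$D^2u_j(\xi,\xi)=(1+2\lambda_jw)\,D^2w(\xi,\xi)+2\lambda_j(Dw\,\xi)^2.$$
For large $j$ we have $0\le1+2\lambda_jw\le2$ on $A_j$. If $|Dw\,\xi|\le\kappa$, both terms are nonnegative. Otherwise their sum is at least $-2\chi(9s_j)+2\lambda_j\kappa^2=0$.

Since $w$ vanishes on $\operatorname{bd}\Omega$, we have $\|D^i(w^2)\|\le cs_j^{2-i}$ on $A_j$ for $0\le i\le k$. Thus (4) holds with $\eta_j=c\lambda_js_j^{2-k}\to0$, and Lemmas 4.4 and 4.5 apply. □

For $3\le k<\infty$ and a general base, the criterion of Theorem 4.3 is exact but less explicit than (6). We do not know whether it suffices to test combinations with a number of terms bounded in terms of $n$ and $k$.
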